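# When Does Bi-Level UCB Find the Best Channels to Sense? A Sharp Threshold under Imperfect Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user senses $M$ out of $N$ channels with imperfect detectors and accesses up to $K$ of those sensed free. Zhang, Jiang, Tan and Slevinsky proposed to run one upper confidence bound (UCB) rule over the channel sets and another inside each set, and stated a logarithmic regret bound. This paper asks where the throughput of such a rule converges. A given network is considered first. We attach to each channel set a number, called its floor. The throughput converges almost surely to a limit no smaller than the highest floor, and the value of every set above that floor is the limit with positive probability. Arbitrary networks are considered next. We find the exact ratio of the two exploration bonuses that is necessary and sufficient for sublinear regret on all of them. The published rule meets this ratio if and only if $M-K\le4$ or $(M,K)=(6,1)$. For every other pair its regret can be linear, although all of its channel estimates converge to the truth. With $K=1$, the fraction of the optimal throughput that it is sure to keep is of order exactly $M^{-1/2}$.

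***Keywords*** – Cognitive radio; imperfect sensing; bi-level bandit; upper confidence bound; stochastic approximation.

## I. Introduction

A secondary user that does not know the statistics of the primary channels has to learn them while it transmits. This task is commonly treated as a bandit problem [2]. When sensing is imperfect and traffic is limited, two decisions are needed in each slot: which channels to sense, and which of the sensed-free channels to access. For heterogeneous detectors, [1, Algorithm 4] makes both decisions with UCB1 [3]. The regret is stated to be $O(\ln t)$ in [1, Theorem 4], on the basis of a drift condition from [4] whose verification is omitted.

Nested index rules also appear in tree search [4] and in clustered bandits [5], and several of their weaknesses are known. Deep trees can cause extremely long transients [6], [7]. Reference [8] identifies a gap in the concentration argument of [4] and turns to polynomial bonuses. Reference [9] shows that UCB run over UCB learners can have expected regret that is linear up to logarithmic factors, because the regret of the inner learner has a polynomial tail. On the positive side, [10] obtains sublinear regret by enlarging the outer bonus by a factor of the order of the square root of the number of inner arms. To our knowledge, neither the enlargement that is actually needed nor the long-run behavior below it has been determined.

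These questions arise from one feature of the rule in [1]. The bonus inside a channel set grows with the slot number, even while that set is not sensed. A rarely sensed set therefore never stops exploring its own channels. Exploration lowers its average reward, and the low average keeps it rarely sensed. We determine when this loop can last forever, in two cases:

- Case I: the channel statistics are given, and we ask which long-run throughputs can occur;
- Case II: the channel statistics are arbitrary, and we ask which bonuses always lead to the optimal throughput.

Three existing ideas are used. The access level is viewed as a gradient scheduler, as in [11]. UCB counts are described by balancing indexes, as in [12]. Convergence with positive probability is obtained by steering the process close to an attractor, as in stochastic approximation [13]. The new ingredient is a single potential function that increases under the access decisions, the sensing decisions and the passage of time.

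Sections II and III treat Cases I and II. Section IV evaluates the threshold and the size of the loss, and Section V concludes.

## II. Case I: with Given Channel Statistics

### A. Model and Rule

Let $1\le K<M<N$. In each slot, Channel $i$ is free with probability $\theta_i\in(0,1)$. Its detection and false-alarm probabilities satisfy $0<P_f^i<P_d^i<1$. States and sensing results are independent across channels and slots. A choice of these parameters is called a *network*, and it is unknown to the user. Put
$$p_i=\theta_i(1-P_f^i)+(1-\theta_i)(1-P_d^i),\qquad v_i=\theta_i(1-P_f^i)/p_i .$$
Thus $p_i\in(0,1)$ is the probability that Channel $i$ is sensed free, and $v_i\in(0,1)$ is the probability that a transmission on it then succeeds. Each success is acknowledged and earns reward 1.

Throughout, a *set* $S$ is one of the $J=\binom NM$ sets of $M$ channels. Until Slot $t$, let $T_S(t)$ be the number of slots in which $S$ is sensed, called its *count*. Within those slots, let $T_{S,i}(t)$ and $Y_{S,i}(t)$ be the numbers of accesses and successes on Channel $i$, and let $Y_S=\sum_iY_{S,i}$.

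The rule has two parameters. The first is a *bonus ratio* $a>0$. The second is a *clock* $\beta_t$, which is nondecreasing and unbounded, with $\beta_tt^{-1/4}$ nonincreasing for large $t$.

> **Algorithm 1: Bi-Level UCB**
>
> 1. Sense each set in turn, accessing a sensed-free channel not yet accessed in that set, until all its channels have been accessed.
> 2. In each later Slot $t+1$, using the records at time $t$:
>    - Sense a set with the largest *set index* $I_S=Y_S/T_S+a\beta_t/\sqrt{T_S}$.
>    - If $F$ is its sensed-free subset, access the $\min\{K,|F|\}$ channels of $F$ with the largest *channel indexes* $Y_{S,i}/T_{S,i}+\beta_t/\sqrt{T_{S,i}}$.

Ties are broken arbitrarily. The choice $a=1$, $\beta_t=\sqrt{2\ln t}$ gives [1, Algorithm 4] and its multiple-access version. We call it the *published rule*.

When $S$ is sensed, the achievable vectors of access probabilities form the polytope
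$$\mathcal P_S=\sum_{F\subseteq S}\operatorname{Prob}(F\text{ is the sensed-free subset})\;\operatorname{conv}\{\mathbf 1_G: G\subseteq F,\ |G|=\min\{K,|F|\}\}.$$
The *value* of $S$ is $\mu_S=\max_{y\in\mathcal P_S}v\cdot y$. The genie-aided rule earns $\mu^*=\max_S\mu_S$ per slot, and the regret is $R(t)=t\mu^*-E[\sum_SY_S(t)]$.

### B. The Floor of a Channel Set

Let $\Psi(y)=2\sum_i\sqrt{y_i}$. For $\varepsilon>0$, define
$$y_S(\varepsilon)=\arg\max_{y\in\mathcal P_S}\{v\cdot y+\varepsilon\Psi(y)\},\qquad m_S(\varepsilon)=v\cdot y_S(\varepsilon).\tag{1}$$
By strict concavity, the maximizer is unique and depends continuously on $\varepsilon$ and on the network.

To interpret (1), take $\varepsilon=\beta_t/\sqrt{T_S}$ and $y_i=T_{S,i}/T_S$. The gradient of the objective is then the vector of channel indexes, with exact estimates. So $m_S(\varepsilon)+a\varepsilon$ is the set index when the access level is in balance. We define the *floor* of $S$ and the highest floor by
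$$\varphi_S=\inf_{\varepsilon>0}\{m_S(\varepsilon)+a\varepsilon\},\qquad \varphi^*=\max_S\varphi_S .$$
Letting $\varepsilon\to0$ shows that $\varphi_S\le\mu_S$.

**Theorem 1.** For every network, bonus ratio and clock, Algorithm 1 has the following properties.

1. The throughput $t^{-1}\sum_SY_S(t)$ converges almost surely to a random limit $Z$, which is the value of some set. Hence $R(t)/t\to\mu^*-E[Z]$. Almost surely on $\{Z=\mu^*\}$, only $O(\beta_t^2)$ of the first $t$ slots contain a suboptimal sensing or access decision.
2. $Z\ge\varphi^*$ almost surely.
3. $\operatorname{Prob}(Z=\mu_B)>0$ for every set $B$ with $\mu_B>\varphi^*$.

*Proof:* See Appendix A.

The regret is therefore linear if the second largest distinct value exceeds $\varphi^*$, and sublinear if that value is below $\varphi^*$. Only equality is left undecided. Every channel is accessed infinitely often in every set containing it, so each estimate $Y_{S,i}/T_{S,i}$ converges to $v_i$ even when $Z<\mu^*$.

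## III. Case II: with Arbitrary Channel Statistics

The user cannot compute the floors without knowing the network. It needs a ratio $a$ that works for all networks. Define
$$\kappa_{M,K}=\max_{0\le D<K}\left\{\sqrt{(M-K)D}-\frac{D}{\sqrt{1-D/K}}\right\}>0.\tag{2}$$

**Theorem 2.** Fix $K<M<N$ and any clock.

1. On every network, $Z\ge\min\{1,a/\kappa_{M,K}\}\,\mu^*$ almost surely.
2. If $a<\kappa_{M,K}$, there is a nonempty open set of networks on which $\lim R(t)/t>0$. For any prescribed $P_d\in(0,1)$, it contains networks with common detection probability $P_d$ and arbitrarily small common false-alarm probability.

Consequently, Algorithm 1 has sublinear regret on every network if and only if $a\ge\kappa_{M,K}$.

*Proof:* See Appendix B.

The threshold depends neither on $N$ nor on the clock. In particular, it is of no help to multiply both bonuses by a large constant, or to replace $\sqrt{2\ln t}$ by $t^{1/4}$ at both levels.

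**Corollary 1.** The published rule has sublinear regret on every network if and only if
$$M-K\le4\qquad\text{or}\qquad (M,K)=(6,1).$$
In these cases it almost surely makes $O(\ln t)$ suboptimal decisions until Slot $t$. In all other cases its regret is linear on a nonempty open set of networks.

*Proof:* See Appendix C.

An open set of networks includes some with heterogeneous detectors and a unique optimal set. So [1, Theorem 4] is false for every $M\ge7$. The positive part of Corollary 1 is an almost sure statement. We do not claim an $O(\ln t)$ bound on the expected regret, which is also affected by rare events of the kind studied in [9].

## IV. Performance Evaluation

The evaluation in this section is analytical. Table I lists values of (2). The published rule can fail at the entries in bold.

**Table I: The critical ratio $\kappa_{M,K}$**

| | $M-K=3$ | $M-K=4$ | $M-K=5$ | $M-K=6$ |
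|---|---|---|---|---|
| $K=1$ | 0.59 | 0.75 | 0.90 | **1.04** |
| $K=2$ | 0.65 | 0.84 | **1.01** | **1.18** |
| $K=3$ | 0.68 | 0.88 | **1.07** | **1.26** |
| $K\to\infty$ | 0.75 | 1.00 | **1.25** | **1.50** |

The simulations in [1] use $N=8$, where only the pairs $(7,1)$ and $(7,2)$ lie outside the safe range. Larger systems need a much larger ratio, since (2) gives $\kappa_{M,K}\sim\sqrt{KM}$ as $M/K\to\infty$. The loss can then be almost the entire throughput, even with the homogeneous detector simulated in [1].

**Theorem 3.** Consider the published rule with $K=1$. On every network, $Z\ge\mu^*/\sqrt M$ almost surely. For all $N>M\ge200$, there is a network with $P_d^i=0.8$ and $P_f^i=0.3$ on which $\mu^*\ge0.63$ and $\operatorname{Prob}(Z\le8/\sqrt M)>0$.

*Proof:* See Appendix D.

## V. Conclusion

When the two levels of a UCB rule share a clock, exploration inside the best channel set can hide that set permanently. The floors determine which throughputs can result, and the bonus ratio $\kappa_{M,K}$ is exactly what is needed to exclude all suboptimal ones. Our argument gives no useful estimate of the probability of each limit. That probability, and the borderline case of Theorem 1, remain open.

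## Appendix A: Proof of Theorem 1

For a set $S$ at time $t$, write
$$n=T_S(t),\qquad x=(T_{S,i}(t)/n)_{i\in S},\qquad \varepsilon=\varepsilon_S(t)=\beta_t/\sqrt n .$$
Norms are Euclidean. The letter $C$ denotes deterministic constants, which may depend on the network, on $a$ and on the clock.

Each channel is the only one sensed free with positive probability. So there is $\pi>0$ such that all coordinates of all points of every $\mathcal P_S$ are at least $\pi$. The assumptions on the clock give, for large $t$,
$$\beta_t\le Ct^{1/4},\qquad \ln\frac{\beta_{t+1}}{\beta_t}\le\frac1{4t},\qquad \varepsilon_S(t')\le2\varepsilon_S(t)\quad(t\le t'\le2t).\tag{3}$$

Step 1 of the algorithm ends almost surely, and all counts then tend to infinity. Indeed, suppose that some count never exceeds $n'$. That set has index at least $a\beta_t/\sqrt{n'}$, whereas a set with count at least $4n'$ has index at most $K+a\beta_t/(2\sqrt{n'})$. All counts would then be bounded, which is impossible.

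Call a time $t$ *ordinary* if the set selected at time $t$ has count at least $t^{5/6}$. At most $J(t^{5/6}+1)$ times up to $t$ are not ordinary.

### A. Accuracy of the Records

Call $S$ *$c$-regular* at time $t$ if
$$\max_i|Y_{S,i}-v_iT_{S,i}|\le cn^{2/3},\qquad \operatorname{dist}(x,\mathcal P_S)\le cn^{-1/3},\tag{4}$$
$$v\cdot x\ge\mu_S-c\,(n^{-1/3}+\varepsilon).\tag{5}$$

**Lemma 1.** There is a constant $C_0$ with the following properties.

(i) Almost surely, all sets are $C_0$-regular at all large times.

(ii) Suppose that at a time $t_0$ after Step 1 all sets are $3M$-regular. The conditional probability that they are $C_0$-regular at all $t\ge t_0$ tends to 1 as the smallest count at $t_0$ tends to infinity.

*Proof:* We start with (ii). Fix $S$ and let $n_0=T_S(t_0)$. Over the sensings of $S$ after $t_0$, consider the change in $Y_{S,i}-v_iT_{S,i}$ for each $i$. Consider also, for each $F$, the number of occurrences of $F$ as the sensed-free subset minus its mean. These are martingales with increments bounded by 1. By the Azuma–Hoeffding inequality, each exceeds $n^{2/3}$ in absolute value at count $n$ with probability at most $2\exp(-n^{1/3}/2)$. This is summable, so with probability tending to 1 no such excess occurs for any $n\ge n_0$.

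On that event, the access vectors after $t_0$ sum to a point within $Cn^{2/3}$ of $(n-n_0)\mathcal P_S$. Convexity gives $n_0\mathcal P_S+(n-n_0)\mathcal P_S=n\mathcal P_S$, and (4) follows with a fixed constant. For large $n$ we then have $x_i\ge\pi/2$, so
$$\text{the index of Channel } i\text{ is within }C(n^{-1/3}+\varepsilon)\text{ of }v_i.\tag{6}$$
At count $k$, before time $t$, the sum of $v_i$ over the accessed channels is therefore within $C(k^{-1/3}+\beta_t/\sqrt k)$ of the best sum for the observed $F$. These best sums add up to at least $(n-n_0)\mu_S-Cn^{2/3}$. The shortfall at $t_0$ is at most $3M(n^{2/3}+\beta_t\sqrt n)$. Summing over $k$ gives (5).

For (i), start the martingales at the end of Step 1 and use the Borel–Cantelli lemma. The finitely many early sensings add a bounded random error, which is eventually below $n^{2/3}$. ∎

Regularity implies
$$|I_S-(v\cdot x+a\varepsilon)|\le Cn^{-1/3},\qquad |I_S-\mu_S|\le C(n^{-1/3}+\varepsilon).\tag{7}$$

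### B. A Value Once Reached Is Kept

Let $z$ be the value of some set. Call a set *better* or *worse* if its value is above or below $z$. The next two lemmas hold path by path.

**Lemma 2.** Suppose that $t_0$ and all counts at $t_0$ are sufficiently large, and that all sets are $C_0$-regular from $t_0$ on. Suppose also that some set of value at least $z$ has count at least $t_0^{5/6}$ at time $t_0$. Then for all $t\ge t_0$:

(i) the largest set index is at least $z-Ct^{-1/6}$;

(ii) a worse set is selected only if its count is at most $C\beta_t^2$;

(iii) if $t$ is ordinary and all better sets have counts below $t^{5/6}$, then the selected set has value $z$, and all set indexes are at most $z+Ct^{-1/6}$.

*Proof:* By (3) and (7), a set with count at least $(t/2)^{5/6}$ has index within $Ct^{-1/6}$ of its value. This gives (i) on $[t_0,2t_0]$. A worse set selected in this interval has an index that exceeds its value by a fixed positive amount. Its count is large, so (7) bounds its $\varepsilon$ from below, which gives (ii).

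Worse sets thus take $O(\sqrt{t_0})$ slots of the interval. Some set of value at least $z$ then has count at least $(2t_0)^{5/6}$ at time $2t_0$. Induction proves (i) and (ii) for all $t$, with the same constants.

In (iii), the selected set is not better by assumption, and it is not worse by (ii) and (3). Its index is the largest one and is at most $z+Ct^{-1/6}$. ∎

### C. The Potential Function

For a better set $S$, define
$$V(x,\varepsilon)=\frac{v\cdot x-z}{\varepsilon}+\Psi(x)-a\ln\varepsilon,\qquad e=v\cdot x+a\varepsilon-z,\qquad \lambda_i=v_i+\frac{\varepsilon}{\sqrt{x_i}}.$$
Then
$$\nabla_xV=\frac\lambda\varepsilon,\qquad \frac{\partial V}{\partial\ln\varepsilon}=-\frac e\varepsilon.\tag{8}$$
Let $V_t$ be the value of $V$ at the records of $S$ at time $t$.

Fix $\varepsilon_->0$, on which constants may now depend. When $S$ is selected, let $\xi$ be the indicator vector of the accessed channels, and let $\bar\xi$ be its conditional mean before sensing. Define a martingale $W_t$, starting after Step 1, as follows. Its increment is
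$$\frac{\lambda\cdot(\xi-\bar\xi)}{\varepsilon(n+1)}$$
when $S$ is selected with $\varepsilon\ge\varepsilon_-$ and $\min_ix_i\ge\pi/2$, and is zero otherwise. Each count $n$ contributes at most one increment, of size at most $C/n$. Hence $W_t$ converges almost surely. For a fixed $t_0$, with $n_0=T_S(t_0)$, Doob's inequality gives
$$\operatorname{Prob}\Big(\sup_{t\ge t_0}|W_t-W_{t_0}|>\delta\ \Big|\ \text{history until }t_0\Big)\le\frac{C}{n_0\delta^2}.\tag{9}$$

**Lemma 3.** Under the hypotheses of Lemma 2, suppose that every better set has $a\varepsilon\le K+1$ at time $t_0$, and has $\varepsilon\ge\varepsilon_-$ throughout $[t_0,t_1)$. Then each better set $S$ has $\varepsilon\le\varepsilon_+:=2(K+1)/a$ on this interval, and
$$V_{t_1}-V_{t_0}\ge\sum\frac1{2n}\Big(\|x-y_S(\varepsilon)\|^2+\frac{|e|}{\varepsilon}\Big)+W_{t_1}-W_{t_0}-Cn_0^{-1/3}.\tag{10}$$
The sum is over the times in $[t_0,t_1)$ at which $S$ is selected.

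*Proof:* Better sets have counts at most $\beta_t^2/\varepsilon_-^2<t^{5/6}$, so Lemma 2(iii) applies. At ordinary times it gives $a\varepsilon\le I_S\le K+1$. Either $t\le2t_0$, or $[t/2,t]$ contains an ordinary time. In both cases (3) gives $\varepsilon\le\varepsilon_+$. Thus $n$ is of order $\beta_t^2$, and $t^{-1/6}\le Cn^{-1/3}$.

All records stay in a compact region on which $V$ is smooth. We split the change of $(x,\varepsilon)$ in one slot into three moves, each of size $O(1/n)$.

*Access.* If $S$ is selected, $x$ moves to $x+(\xi-x)/(n+1)$. By (8), $V$ changes by
$$\frac{\lambda\cdot(\xi-x)}{\varepsilon(n+1)}+O(n^{-2}).$$
The vector of channel indexes equals $\lambda+O(n^{-1/3})$, and $\bar\xi$ maximizes the inner product with that vector over $\mathcal P_S$. Put $y=y_S(\varepsilon)$ and $\lambda_i^\circ=v_i+\varepsilon/\sqrt{y_i}$. Then
$$\begin{aligned}\lambda\cdot(\bar\xi-x)&\ge(\lambda-\lambda^\circ)\cdot(y-x)+\lambda^\circ\cdot(y-x)-Cn^{-1/3}\\&\ge\frac\varepsilon2\|x-y\|^2-Cn^{-1/3}.\end{aligned}$$
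For the first term we used that $s^{-1/2}$ has derivative at most $-1/2$ on $(0,1]$. For the second we used (4) and the fact that $y$ maximizes the inner product with $\lambda^\circ$ over $\mathcal P_S$. So this move adds at least $\|x-y\|^2/(2n)-Cn^{-4/3}$, plus the increment of $W$.

*Sensing.* If $S$ is selected, its count increases, and $\ln\varepsilon$ decreases by $\frac12\ln(1+1/n)$. By (8), $V$ changes by $e/(2n\varepsilon)+O(n^{-2})$. Since $S$ has the largest index, Lemma 2(i) and (7) give $e\ge-Cn^{-1/3}$. So this move adds at least $|e|/(2n\varepsilon)-Cn^{-4/3}$.

*Clock.* In every slot, $\ln\varepsilon$ increases by $d_t=\ln(\beta_{t+1}/\beta_t)$. At ordinary times, Lemma 2(iii) and (7) give $e\le Cn^{-1/3}$ throughout this move. The total decrease of $V$ at these times is therefore at most
$$C\sum_{t\ge t_0}\beta_t^{-2/3}d_t\le C\beta_{t_0}^{-2/3}\le Cn_0^{-1/3}.$$
At any other time the decrease is at most $C/t$. Only $O(t^{5/6})$ such times precede $t$, so together they cost at most $Ct_0^{-1/6}\le Cn_0^{-1/3}$.

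Adding the three moves over all slots proves (10). ∎

### D. Proof of Parts 1 and 2

Work on the almost sure event of Lemma 1(i). Let $z$ be the largest value among the sets with $T_S(t)\ge t^{5/6}$ infinitely often. Such a set exists because the counts sum to $t$. Lemma 2 then applies from some time on.

Worse sets have counts $O(\beta_t^2)$, and better sets eventually have counts below $t^{5/6}$. By regularity, each set of value $z$ has $Y_S=zT_S+o(t)$. The throughput therefore tends to $Z=z$, and bounded convergence gives the limit of $R(t)/t$.

By (6), at large times two channels with different $v_i$ can be misordered only in a set whose count is $O(\beta_t^2)$. If $z=\mu^*$, this and the bound on the counts of worse sets cover all suboptimal decisions. Part 1 follows.

For Part 2, suppose that $\varphi_S>z$ for some $S$. Then $S$ is a better set. At large ordinary times, Lemma 2(iii) and (7) show that every better set has $a\varepsilon\le K+1$ and $\varepsilon\ge2\varepsilon_-$. Here $\varepsilon_->0$ can be chosen deterministically, since there are finitely many values. Each interval $[t,2t]$ with $t$ large contains an ordinary time, so (3) gives $\varepsilon\ge\varepsilon_-$ at all large times.

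Hence Lemma 3 applies with $t_0$ a large ordinary time and with every $t_1>t_0$. By the definition of the floor,
$$|e|+\sqrt M\,\|x-y_S(\varepsilon)\|\ge m_S(\varepsilon)+a\varepsilon-z\ge\varphi_S-z>0 .$$
Each term of the sum in (10) is therefore at least a positive constant times $1/n$. Since $T_S\to\infty$, the sum diverges. But $V_t$ is bounded and $W_t$ converges almost surely. This contradiction proves Part 2.

### E. Proof of Part 3

Let $z=\mu_B>\varphi^*$. For each better set $S$, choose $\varepsilon_S^0$ with $m_S(\varepsilon_S^0)+a\varepsilon_S^0<z$. Let $\varepsilon_S^1$ be the smallest solution of $m_S(\varepsilon)+a\varepsilon=z$ above $\varepsilon_S^0$. It exists by continuity, and $a\varepsilon_S^1\le K$.

Put $U_S(\varepsilon)=\max_{y\in\mathcal P_S}V(y,\varepsilon)$. The maximizer is $y_S(\varepsilon)$, so the envelope theorem gives
$$U_S'(\varepsilon)=\frac{z-m_S(\varepsilon)-a\varepsilon}{\varepsilon^2}.$$
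Consequently there is $\delta>0$ such that
$$U_S(\varepsilon_S^1)\ge U_S(\varepsilon_S^0)+4\delta\qquad\text{for every better set }S.\tag{11}$$

*A starting history.* Give each set a target $y^S\in\mathcal P_S$. For a better set take $y_S(\varepsilon_S^1)$. For any other set take a point with $v\cdot y^S=\mu_S$. Then $v\cdot y^S\le z$, with equality exactly for the sets of value $z$.

Each target is a convex combination of indicator vectors of subsets of size at most $K$. When such a subset is the sensed-free subset, the rule accesses all of it. We can therefore prescribe the successive sensing results of each set so that $T_{S,i}=y_i^ST_S+O(1)$, using singletons during Step 1. We prescribe the acknowledgements so that $|Y_{S,i}-v_iT_{S,i}|\le1$. Since $0<p_i,v_i<1$, the run follows this prescription up to any fixed time with positive probability.

Along the prescribed run, all counts tend to infinity and $Y_S/T_S\to v\cdot y^S$. The largest index is thus at least $z-o(1)$, and it is at most $z+o(1)$ at ordinary times. The last ordinary time $t'$ before $t$ satisfies $t'/t\to1$, so $\beta_t/\beta_{t'}\to1$. As counts do not decrease, the largest index tends to $z$ along all times.

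It follows that $a\varepsilon_S\le z-v\cdot y^S+o(1)$, with equality up to $o(1)$ whenever $S$ is selected. A selection lowers $\varepsilon_S$ by a factor $1-O(1/n)$, and $\varepsilon_S$ does not decrease otherwise. Hence
$$a\varepsilon_S(t)\to z-v\cdot y^S .$$
In particular, $\varepsilon_S\to\varepsilon_S^1$ for better sets, and all sets of value other than $z$ have counts $O(\beta_t^2)$.

Stop the prescription at a large fixed time $t_0$. At that time:

- some set of value $z$ has count at least $t_0^{5/6}$;
- every better set has $\varepsilon_S>\varepsilon_S^0$, $a\varepsilon_S\le K+1$ and $V_{t_0}\ge U_S(\varepsilon_S^1)-\delta$;
- every set is $3M$-regular, where for better sets we use the consequence $m_S(\varepsilon)\ge\mu_S-2M\varepsilon$ of (1).

*The random continuation.* Take $\varepsilon_-\le\varepsilon_S^0$ for all better $S$. For $t_0$ large, Lemma 1(ii) and (9) give an event of conditional probability at least $1/2$ on which all sets stay $C_0$-regular and $\sup_{t\ge t_0}|W_t-W_{t_0}|\le\delta$ for every better set.

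On this event, suppose that there is a first time $t_1>t_0$ at which some better set $S$ has $\varepsilon_S<\varepsilon_S^0$. Lemma 3 gives
$$V_{t_1}\ge U_S(\varepsilon_S^1)-2\delta-Cn_0^{-1/3}.$$
At time $t_1$, however, $\varepsilon$ is within $C/n_0$ of $\varepsilon_S^0$, and $x$ is within $Cn_0^{-1/3}$ of $\mathcal P_S$. So
$$V_{t_1}\le U_S(\varepsilon_S^0)+Cn_0^{-1/3}.$$
For $t_0$ large, these two bounds contradict (11).

Thus all better sets keep counts $O(\beta_t^2)$ forever. By Lemma 2(ii), so do all worse sets. Hence $Z=z$ with positive probability. ∎

## Appendix B: Proof of Theorem 2

### A. Part 1

We show that, for every set $S$ and every $\varepsilon>0$,
$$\mu_S-m_S(\varepsilon)\le\kappa_{M,K}\,\varepsilon.\tag{12}$$
Let $y=y_S(\varepsilon)$, and let $y^*\in\mathcal P_S$ attain $\mu_S$. First-order optimality in (1) gives
$$v\cdot(y^*-y)\le\varepsilon\sum_i\frac{y_i-y_i^*}{\sqrt{y_i}}.\tag{13}$$

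Let $r$ be the probability that more than $K$ channels of $S$ are sensed free. In the remaining slots the access decision is forced. Hence $y=f+ru$ and $y^*=f+ru^*$ with a common vector $f$, where $0\le f_i\le1-r$ and
$$u,u^*\in\mathcal H:=\Big\{u\in[0,1]^S:\sum_iu_i=K\Big\}.$$
Let $G$ consist of $K$ channels with the largest $y_i$. Then $\sum_iu_i^*/\sqrt{y_i}\ge\sum_{i\in G}1/\sqrt{y_i}$.

For $i\notin G$ put $d_i=ru_i$, so that $y_i\ge d_i$. For $i\in G$ put $d_i=r(1-u_i)$, so that $0<y_i\le1-d_i$. Since $u\in\mathcal H$, the two groups have the same total $D$, and $D<K$. The sum in (13) is at most
$$\begin{aligned}\sum_{i\notin G}\frac{d_i}{\sqrt{y_i}}-\sum_{i\in G}\frac{d_i}{\sqrt{y_i}}&\le\sum_{i\notin G}\sqrt{d_i}-\sum_{i\in G}\frac{d_i}{\sqrt{1-d_i}}\\&\le\sqrt{(M-K)D}-\frac D{\sqrt{1-D/K}}.\end{aligned}$$
The last step is Jensen's inequality for the concave function $\sqrt d$ and the convex function $d/\sqrt{1-d}$. This proves (12).

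Let $\rho=\min\{1,a/\kappa_{M,K}\}$. Since $m_S\ge0$, (12) gives
$$m_S(\varepsilon)+a\varepsilon\ge\rho\,\big(m_S(\varepsilon)+\kappa_{M,K}\,\varepsilon\big)\ge\rho\mu_S .$$
So $\varphi^*\ge\rho\mu^*$, and Part 2 of Theorem 1 applies.

### B. Part 2

Write $\kappa=\kappa_{M,K}$, and let $D\in(0,K)$ attain (2). Put
$$y_{\rm g}=1-D/K,\qquad y_{\rm b}=D/(M-K),\qquad \bar\varepsilon=D/\kappa .$$
Then $\kappa=D(y_{\rm b}^{-1/2}-y_{\rm g}^{-1/2})$. Hence $0<y_{\rm b}<y_{\rm g}<1$ and
$$-1+\bar\varepsilon/\sqrt{y_{\rm g}}=-2+\bar\varepsilon/\sqrt{y_{\rm b}}.\tag{14}$$

Call Channels $1,\dots,K$ *good*. Let $w_i=1$ for good channels and $w_i=2$ for the others. For small $\eta>0$, take
$$P_d^i=P_d,\qquad P_f^i=\eta^2,\qquad \theta_i=1-w_i\eta-i\eta^2,$$
and put $\gamma=(1-P_d)\eta$. Then $p_i=1-O(\eta)$ and $v_i=1-\gamma w_i+O(\eta^2)$.

Each $\mathcal P_S$ is within Hausdorff distance $O(\eta)$ of $\mathcal H$. Since $M>K$, the probability that fewer than $K$ channels are sensed free is $O(\eta^2)$. Uniformly on $\mathcal P_S$, therefore,
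$$v\cdot y=K-\gamma\,w\cdot y+O(\eta^2).\tag{15}$$
A set that misses a good channel has
$$\varphi_S\le\mu_S\le K-(K+1)\gamma+O(\eta^2).$$

Now let $S$ contain all good channels, so that $\mu_S=K-K\gamma+O(\eta^2)$. By (15), $y_S(\gamma\bar\varepsilon)$ maximizes $-w\cdot y+\bar\varepsilon\Psi(y)$ over $\mathcal P_S$ up to an error $O(\eta)$. As $\eta\to0$, it converges to the unique maximizer of this function on $\mathcal H$. By (14), that maximizer equals $y_{\rm g}$ on the good channels and $y_{\rm b}$ on the others, and it has $w\cdot y=K+D$. Thus
$$\varphi_S\le m_S(\gamma\bar\varepsilon)+a\gamma\bar\varepsilon=K-K\gamma-\gamma D(1-a/\kappa)+o(\eta).$$

Since $a<\kappa$, for small $\eta$ every set containing all good channels has value above $\varphi^*$. One such set is $B=\{1,\dots,M-1,M+1\}$. The value of a set is nondecreasing in each $p_i$ and strictly increasing in each $v_i$. With a common detector, both increase strictly with $\theta_i$. So $\mu_B$ is below the value of $\{1,\dots,M\}$, and
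$$\varphi^*<\mu_B<\mu^* .$$
By Theorem 1, the regret is linear.

The values are continuous in the network. The floors are upper semicontinuous, being infima of continuous functions. The strict inequalities therefore persist on an open set. ∎

## Appendix C: Proof of Corollary 1

By Theorems 1 and 2, it remains to decide when $\kappa_{M,K}\le1$. First,
$$\kappa_{M,K}\le\max_{D\ge0}\big\{\sqrt{(M-K)D}-D\big\}=\frac{M-K}4,$$
which settles $M-K\le4$.

For $(M,K)=(6,1)$, use $\sqrt{5D}\le\frac34+\frac53D$ and $(1-D)^{-1/2}\ge1+D/2$. They give
$$\kappa_{6,1}\le\max_D\Big\{\frac34+\frac23D-\frac12D^2\Big\}=\frac{35}{36}.$$

In the other direction, $D=3/7$ gives $\kappa_{7,1}>1.03$, and $D=5/8$ gives $\kappa_{7,2}>1.01$. The expression in (2) increases with $M-K$ when $K$ is fixed, and with $K$ when $M-K$ is fixed. So $\kappa_{M,K}>1$ whenever $M-K\ge6$, and whenever $M-K=5$ and $K\ge2$. ∎

## Appendix D: Proof of Theorem 3

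The first claim follows from Theorem 2 and $\kappa_{M,1}\le\sqrt M$.

For the second, take $\theta_1=0.9$, $\theta_2=10/\sqrt M$, and $\theta_i=1/(4M)$ for $i\ge3$. Then $p_i\ge0.2$ and $p_iv_i=0.7\theta_i$ for all $i$, and $v_i\le1/M$ for $i\ge3$. So $\mu^*\ge0.63$. A set $B$ containing Channel 2 but not Channel 1 has
$$7/\sqrt M\le\mu_B\le7/\sqrt M+1/M\le8/\sqrt M .$$

Fix any set $S$. Put $\varepsilon=4/\sqrt M$, $y=y_S(\varepsilon)$ and $\lambda_i=v_i+\varepsilon/\sqrt{y_i}$. Since $\sum_iy_i\le1$, at least $M/2$ channels have $y_j\le2/M$, and these have $\lambda_j>2$.

Suppose that $y_i>16/M$ for some $i$. Then $\lambda_i<2$. The point $y$ maximizes the inner product with $\lambda$ over $\mathcal P_S$, so it uses Channel $i$ only when all the channels with $\lambda_j>2$ are sensed busy. This gives $y_i\le0.8^{M/2}<16/M$, a contradiction.

Hence $y_i\le16/M$ for all $i$, and $m_S(\varepsilon)\le32/M+1/M$. Therefore
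$$\varphi^*\le\frac{33}M+\frac4{\sqrt M}<\frac7{\sqrt M}\le\mu_B .$$
Part 3 of Theorem 1 gives $\operatorname{Prob}(Z=\mu_B)>0$. ∎
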